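# A SHORT CONVERGENCE PROOF FOR THE SECOND-ORDER PROXIMAL METHOD FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Moudafi's weak convergence theorem for the inexact inertial proximal method for monotone equilibrium problems. It requires nothing beyond the original hypotheses, which include summability conditions on the errors and on the inertial terms. A linear change of variable absorbs the inertia, after which the argument for the ordinary proximal method applies. The usual second-order difference inequality, and the lemma used to solve it, are not needed.

*Key words and phrases:* Equilibrium, Inertial proximal method, Quasi-Fejér sequence, Monotone inclusion.

2020 *Mathematics Subject Classification.* Primary, 90C25; Secondary, 47H05, 65K15.

## 1. INTRODUCTION AND PRELIMINARIES

Equilibrium problems give a common formulation of convex minimization, variational inequalities, saddle-point problems and noncooperative games [7]. In [13], Moudafi proved a convergence theorem in this setting for a proximal method with inertia and errors. Our purpose is to prove his theorem more simply.

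Throughout, $\mathcal H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The set $C\subset\mathcal H$ is nonempty, closed and convex, and $F:C\times C\to\mathbb R$ vanishes on the diagonal. We write $S$ for the solution set of the problem

$$(\mathcal{EP})\qquad \text{find } p\in C \text{ such that } F(p,x)\ge 0\quad\forall x\in C.$$

For instance, $F(x,y)=\varphi(y)-\varphi(x)$ gives the minimization of $\varphi$ on $C$, and $F(x,y)=\langle Tx,y-x\rangle$ gives the variational inequality for an operator $T$.

**Definition 1.1.** The bifunction $F$ is called

(i) *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;

(ii) *upper hemicontinuous* if $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$ for all $x,y,z\in C$.

The method of [13] starts from $x_0,x_1\in C$. At step $k\ge1$, given $\lambda_k>0$ and $\alpha_k,\varepsilon_k\ge0$, it forms $y_k:=x_k+\alpha_k(x_k-x_{k-1})$ and selects $x_{k+1}\in C$ with

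$$F(x_{k+1},x)+\lambda_k^{-1}\langle x_{k+1}-y_k,\,x-x_{k+1}\rangle\ge-\varepsilon_k\quad\forall x\in C.\tag{1.1}$$

The inertia is controlled there by a bound $\alpha_k\le\alpha<1$ and by the condition

$$\sum_{k=1}^{\infty}\alpha_k|x_k-x_{k-1}|^2<+\infty.\tag{1.2}$$

The proofs known to us at this level of generality follow Alvarez [1] and Alvarez and Attouch [2]. For $p\in S$ and $h_k=|x_k-p|^2$, they first derive an inequality

$$h_{k+1}-h_k\le\alpha_k(h_k-h_{k-1})-|x_{k+1}-y_k|^2+e_k,\qquad \sum_k e_k<+\infty.\tag{1.3}$$

They then take positive parts and solve the resulting recursion to obtain $\sum_k[h_k-h_{k-1}]_+<+\infty$. From this they deduce that $h_k$ converges, and they return to (1.3) to show that $x_{k+1}-y_k\to0$. Later work often isolates the recursion as a lemma; see [10, Example 2.5] and [11, Lemma B.4].

We instead lower the order of the iteration before taking any norm. In continuous time this is the observation that $\ddot u+\gamma\dot u=\gamma\dot z$ for $z=u+\dot u/\gamma$. Its discrete counterpart is a sequence $z_k$, close to $x_k$, whose increments are positive multiples of $x_{k+1}-y_k$. A single first-order inequality for $z_k$ then gives both the convergence of the distances and the vanishing of the residuals.

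The ingredients are not new. Points of the form $x_k+s_k(y_k-x_k)$ are standard in the analysis of Nesterov-type minimization methods (see [6] and [5, Section 2]). The weights $s_k$ below are, up to indexing, those of Attouch and Cabot [3, 4]. The closest argument is that of Morin, Banert and Giselsson [12, Lemma 3.1 and Corollary 4.1]. For exact splitting methods, they absorb a *constant* inertial coefficient into a corrected iterate and apply the identity (2.4) below. They obtain convergence without assuming (1.2), but need the coefficient to be smaller than $1/3$. Our contribution is to observe that, with the weights of [3], the corrected iterate is directly quasi-Fejér under (1.2), for *every* sequence $\alpha_k\in[0,\alpha]$ with $\alpha<1$.

The proof ends with the classical arguments of Minty (cf. [7]) and Opial [14], which we write out. Only two standard facts are taken for granted: bounded sequences in $\mathcal H$ have weakly convergent subsequences, and closed convex sets are weakly closed. By the latter, convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.

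Section 2 contains the theorem and its proof. Section 3 treats convex minimization and monotone inclusions.

## 2. THE MAIN RESULT

The following statement is [13, Theorem 2.1] with (1.2) replaced by (2.1). Since $\alpha_k^2\le\alpha_k$, condition (1.2) implies (2.1), so the original theorem is included.

**Theorem 2.1.** *Let $F$ be monotone and upper hemicontinuous, with $F(x,\cdot)$ convex and lower semicontinuous for every $x\in C$, and suppose that $S\neq\emptyset$. Let $\{x_k\}\subset C$ satisfy (1.1), where, for some constants $\lambda$ and $\alpha$,*

1. *$\lambda_k\ge\lambda>0$ for all $k\ge1$;*
2. *$0\le\alpha_k\le\alpha<1$ for all $k\ge1$;*
3. *$\varepsilon_k\ge0$ and $\sum_{k\ge1}\lambda_k\varepsilon_k<+\infty$.*

*If*

$$\sum_{k=1}^{\infty}\alpha_k^2|x_k-x_{k-1}|^2<+\infty,\tag{2.1}$$

*then $\{x_k\}$ converges weakly to a point of $S$.*

*Proof.* For $k\ge1$ put

$$s_k:=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots,\qquad z_k:=x_k+s_k(y_k-x_k).$$

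Then $1\le s_k\le(1-\alpha)^{-1}$, so (2.1) gives $\sum_k|z_k-x_k|^2<+\infty$. Since $\alpha_{k+1}s_{k+1}=s_k-1$, we have $z_{k+1}=x_k+s_k(x_{k+1}-x_k)$, and hence

$$z_{k+1}-z_k=s_k(x_{k+1}-y_k).\tag{2.2}$$

Multiplying (1.1) by $s_k\lambda_k$ and using monotonicity, we obtain

$$s_k\lambda_k\big(F(x,x_{k+1})-\varepsilon_k\big)\le\langle z_{k+1}-z_k,\,x-x_{k+1}\rangle\quad\forall x\in C.\tag{2.3}$$

Expanding the squares shows that

$$2\langle z_{k+1}-z_k,\,x-x_{k+1}\rangle=|z_k-x|^2-|z_{k+1}-x|^2+|z_{k+1}-x_{k+1}|^2-|z_k-x_{k+1}|^2.\tag{2.4}$$

Take $x=p\in S$. As $F(p,x_{k+1})\ge0$, we get

$$|z_{k+1}-p|^2+|z_k-x_{k+1}|^2\le|z_k-p|^2+\delta_k,\tag{2.5}$$

where $\delta_k:=|z_{k+1}-x_{k+1}|^2+2s_k\lambda_k\varepsilon_k$ is summable. Thus the nonnegative sequence $|z_k-p|^2+\sum_{j\ge k}\delta_j$ decreases by at least $|z_k-x_{k+1}|^2$ at step $k$. Therefore $|z_k-p|$ converges and $z_k-x_{k+1}\to0$. Because $z_k-x_k\to0$, it follows that $|x_k-p|$ converges for every $p\in S$ and that $z_{k+1}-z_k\to0$.

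In particular, $\{x_k\}$ is bounded. Let $q$ be any of its weak cluster points, so that $q\in C$. For every $x\in C$, (2.3) gives

$$F(x,x_{k+1})\le\lambda^{-1}\big(\lambda_k\varepsilon_k+|z_{k+1}-z_k|\,|x-x_{k+1}|\big).$$

The right-hand side tends to zero, so weak lower semicontinuity yields

$$F(x,q)\le0\quad\forall x\in C.\tag{2.6}$$

For $x\in C$ and $0<t\le1$, set $u_t:=tx+(1-t)q$. By convexity and (2.6),

$$0=F(u_t,u_t)\le tF(u_t,x)+(1-t)F(u_t,q)\le tF(u_t,x).$$

Hence $F(q,x)\ge\limsup_{t\to0^+}F(u_t,x)\ge0$, that is, $q\in S$.

Finally, let $q$ and $q'$ be two weak cluster points. Both lie in $S$, so

$$2\langle x_k,q-q'\rangle=|x_k-q'|^2-|x_k-q|^2+|q|^2-|q'|^2$$

converges. Taking the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, so $q=q'$. The bounded sequence $\{x_k\}$ thus has a single weak cluster point, and converges weakly to it. $\square$

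**Remark 2.2.** When $\alpha_k\equiv0$, we have $s_k=1$ and $z_k=x_k$, and the proof from (2.3) onwards is the usual one for the proximal method. The only additional step that inertia requires is the substitution leading to (2.2). The weights depend on later coefficients, but they occur only in the analysis, so the $\alpha_k$ may be chosen adaptively.

**Remark 2.3.** Summing (2.5) gives $\sum_k|z_k-x_{k+1}|^2<+\infty$, and hence $\sum_k|x_{k+1}-x_k|^2<+\infty$. Under the other hypotheses of the theorem, (2.1) therefore turns out to be equivalent to (1.2). It can be enforced by choosing $\alpha_k\in[0,\alpha]$ with $\alpha_k|x_k-x_{k-1}|\le1/k$.

**Remark 2.4.** The same computation, with a standard averaging argument (cf. [8]), proves the criterion stated in [13, Remark 2.2]: under the hypotheses of Theorem 2.1 other than $S\ne\emptyset$, the sequence $\{x_k\}$ is bounded if and only if $S\neq\emptyset$.

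One direction is contained in the theorem. For the other, let $w_n$ be the mean of the points $x_{k+1}$, $1\le k\le n$, with weights proportional to $s_k\lambda_k$. Summing (2.3) and using (2.4) and convexity, we find

$$F(x,w_n)\le\frac{|z_1-x|^2+\sum_{k\ge1}\delta_k}{2n\lambda}\quad\forall x\in C.$$

If $\{x_k\}$ is bounded, then $\{w_n\}$ has a weak cluster point $q\in C$. This point satisfies (2.6), and so belongs to $S$.

## 3. APPLICATIONS

In this section $y_k$ is defined as before, and conditions (1)–(3) and (2.1) are assumed.

**3.1. Convex Optimization.** Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and suppose that it has a minimizer. Let $f$ be its extension by $+\infty$ outside $C$. The bifunction $F(x,y)=\varphi(y)-\varphi(x)$ satisfies the hypotheses of Theorem 2.1; its upper hemicontinuity follows from the lower semicontinuity of $\varphi$. By the definition of the $\varepsilon$-subdifferential, (1.1) reads

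$$\lambda_k^{-1}(y_k-x_{k+1})\in\partial_{\varepsilon_k}f(x_{k+1}).$$

These iterates therefore converge weakly to a minimizer of $\varphi$ on $C$.

**3.2. Monotone Inclusion.** Let $B:\mathcal H\rightrightarrows\mathcal H$ be a maximal monotone operator with at least one zero. Its enlargement [9] is

$$B^\varepsilon(w):=\{v\in\mathcal H:\ \langle u-v,x-w\rangle\ge-\varepsilon\ \text{ whenever } u\in B(x)\}.$$

Suppose that $\lambda_k^{-1}(y_k-x_{k+1})\in B^{\varepsilon_k}(x_{k+1})$ for all $k\ge1$. By (2.2),

$$s_k\lambda_k\big(\langle u,x_{k+1}-x\rangle-\varepsilon_k\big)\le\langle z_{k+1}-z_k,\,x-x_{k+1}\rangle\quad\text{whenever } u\in B(x).$$

This inequality takes the place of (2.3). Choosing $(x,u)=(p,0)$, with $p$ a zero of $B$, gives (2.5) and its consequences. Passing to the limit as for (2.6), we see that every weak cluster point $q$ satisfies $\langle u,x-q\rangle\ge0$ whenever $u\in B(x)$. By maximality, $0\in B(q)$. The last paragraph of the proof of Theorem 2.1 then shows that $\{x_k\}$ converges weakly to a zero of $B$.

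For $\varepsilon_k\equiv0$ this recovers the theorem of Alvarez and Attouch [2]. If also $\alpha_k\equiv0$, it is the exact case of Rockafellar's theorem [15].
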